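# The Limits of Conicality: Signalling Patterns in Flat and Almost Flat Space-times

Claude

*Autonomous unpublished manuscript*

## Abstract

The principle of no superluminal signalling (NSS) constrains a causal model embedded in space-time only through the inclusions among the joint futures of its variables. Grothus and Vilasini identified a property of these inclusions, conicality, which holds in Minkowski space-time with $d\ge2$ spatial dimensions, and asked whether light cones have further such properties. First, we show that for $d\ge3$ no further constraint on these inclusions survives arbitrarily weak curvature. Every pattern of inclusions among finitely many distinct points of a conical partial order is realized exactly in a smooth, compactly supported and arbitrarily small perturbation of $d$+1-Minkowski space-time, and persists under small displacements of the points. The metric depends on the pattern and is not required to solve the vacuum equations. Second, we show that curvature is necessary. A classical causal model on 15 bits can be embedded with all variables space-like separated, without violating NSS, in such a perturbation of 3+1-Minkowski space-time, but in no Minkowski space-time of any dimension. Finally, we show that $d\ge3$ is necessary. A similar model on 16 bits has such an embedding in 3+1 dimensions, but none with a common future in any globally hyperbolic 2+1-dimensional space-time whose Cauchy surfaces are planes.

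## 1 Introduction

Relativity restricts who can send a message to whom. With one sender and one receiver, the restriction is that the receiver lies in the sender's future light cone. A message can, however, be hidden in the correlations among several receivers, and it can then be read only where their records can be brought together. The principle of no superluminal signalling (NSS) only requires the *joint* future of the receivers to lie in the future of the sender. This permits *jamming*, in which an agent controls the correlations between space-like separated parties [6, 7]. The affects framework of Vilasini and Colbeck [2] formulates NSS in this way for general causal models.

What NSS allows therefore depends on which inclusions among joint futures a space-time offers. In 1+1-Minkowski space-time these inclusions can accommodate operationally detectable causal loops [3]. Grothus and Vilasini [1] isolated an order-theoretic property, *conicality*, which fails there and holds in higher-dimensional Minkowski space-time. They used it to align the order given by causal inference with the order given by light cones, and later to exclude detectable causal loops [4]. Ling and Paganini [5] established conicality for a large class of curved space-times.

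These results leave open how much geometry is lost in passing to conicality. Section 7.1 of [1] asks whether light cones have further order-theoretic properties with counterparts in causal inference. One might expect many: a conical partial order is an abstract object, whereas physical light cones are all generated by one metric on a four-dimensional manifold.

In this work we answer this question for inclusions among joint futures of finitely many distinct events. Among small perturbations of Minkowski space-time with $d\ge3$ spatial dimensions, conicality is the only constraint on them. Further constraints do hold in flat space-time of every dimension, and in globally hyperbolic 2+1-dimensional space-times with planar Cauchy surfaces. Both kinds can be detected by signalling.

As an illustration, label seven receivers by the points of the Fano plane, and let a sender jam every three receivers that are not collinear. With seven auxiliary variables, this gives a causal model on 15 bits. It can be run at pairwise space-like separated events, in accordance with NSS, in a suitable arbitrarily weak gravitational field in 3+1 dimensions. In flat space-time it cannot, however many dimensions are available.

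## 2 Summary of contributions

The *pattern* of an embedding records, for each variable $x$ and set of variables $Y$, whether the joint future of $Y$ lies in the future of $x$.

**I. Patterns and signalling.** In Section 4 we observe that the pattern of a non-degenerate conical embedding is a convex geometry in the sense of Edelman and Jamison [8], and so is generated by linear orders. We also give classical causal models that use every inclusion in such a pattern for signalling.

**II. Realization in almost flat space-times.** Our main result, Theorem 5.1, realizes each such pattern in an arbitrarily small, compactly supported perturbation of $d$+1-Minkowski space-time, for any $d\ge3$. It is a converse to the conicality theorems of [1, 5]. It yields a combinatorial criterion for when signalling relations can be embedded at pairwise space-like separated events in these space-times (Corollary 5.3).

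The closest earlier realization result for jamming that we know is [7, Theorem 4], where one agent can jam $n$ parties and no proper subset of them. In combinatorics, every finite convex geometry is represented by convex polygons in the plane [14], and by nearly spherical ellipsoids in a dimension that grows with the geometry [13]. The bodies there are chosen independently. Here the dimension is fixed, and all light cones must belong to one metric and respect the pattern for all time.

**III. Obstructions from flatness and dimension.** Section 6 gives the models on 15 and 16 bits (Theorems 6.3 and 6.5). Minkowski patterns correspond to convex geometries of Euclidean balls [9]. It is known that some finite partial orders, and hence some convex geometries, have no representation by balls in any dimension [10, 11]. Meyer [12] recently gave the first explicit such order, the Boolean lattice on 64 elements. Those obstructions concern the causal order between pairs of events. In ours all events are space-like separated, and the obstruction lies in the signalling relations.

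## 3 Review of the affects framework and conicality

### 3.1 Affects relations

Let $S$ be the finite, non-empty set of observed variables of a causal model. We write $XY$ for $X\cup Y$ and identify variables with singletons. The models we construct are classical and acyclic: each observed variable is a function of its parents, and an intervention replaces that function by a constant.

For disjoint $X,Y,Z\subseteq S$ with $X,Y$ non-empty, the *affects relation* $X\vDash Y\mid\mathrm{do}(Z)$ holds if, for some values,
$$P_{\mathrm{do}(XZ)}(Y\mid X,Z)\ne P_{\mathrm{do}(Z)}(Y\mid Z).$$
Following [1, 2], such a relation is

- Irred$_1$ if $X'\vDash Y\mid\mathrm{do}(ZX\setminus X')$ for every non-empty $X'\subseteq X$;
- Irred$_3$ if every non-empty $Z'\subseteq Z$ satisfies $Z'\vDash Y\mid\mathrm{do}(XZ\setminus Z')$ or $Z'\vDash Y\mid\mathrm{do}(Z\setminus Z')$.

### 3.2 Space-time and compatibility

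A space-time is modelled by a partially ordered set $(\mathcal T,\preceq)$. An *embedding* is a map $O:S\to\mathcal T$. It is *non-degenerate* if it is injective. We call it *space-like* if distinct variables have distinct, unordered locations. The joint future of $Y\subseteq S$ is
$$\mathcal F(Y)=\{e\in\mathcal T: O(y)\preceq e\text{ for all }y\in Y\}.$$

**Definition 3.1 (Compatibility [1, 2]).** An embedding is *compatible* with a set of affects relations if $\mathcal F(YZ)\subseteq\mathcal F(X)$ for every Irred$_1$ relation $X\vDash Y\mid\mathrm{do}(Z)$ in the set. This is the formal statement of NSS.

**Definition 3.2 (Conicality [1]).** For a non-degenerate embedding, let $\operatorname{span}(Y)$ be the union of the inclusion-minimal sets $Y'\subseteq Y$ with $\mathcal F(Y')=\mathcal F(Y)$. The embedding is *conical* if $\mathcal F(X)=\mathcal F(Y)$ implies $\operatorname{span}(X)=\operatorname{span}(Y)$. The space-time is *conical* if all non-degenerate embeddings of finite sets in it are.

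The main result of [1, Section 6.2] states that, in a non-degenerate, conical and compatible embedding, every relation $X\vDash Y\mid\mathrm{do}(Z)$ that is Irred$_1$ and Irred$_3$ satisfies
$$\mathcal F(Y)\subseteq\mathcal F(X)\cap\mathcal F(Z).\tag{1}$$

For smooth Lorentzian space-times, ordered by their causal relation, we use the following result.

**Theorem 3.3 (Ling and Paganini [5]).** *A causally simple space-time of dimension at least three, in which all joint futures are connected, is conical.*

This applies to any globally hyperbolic space-time of dimension at least three in which any two events have a common future. Indeed, two points of a joint future are then connected within it by causal curves to a common future event.

**Definition 3.4 (Small perturbation).** A *$(k,\delta)$-perturbation* of $d$+1-Minkowski space-time $(\mathbb R^{1+d},\eta)$ is a smooth Lorentzian metric $g$ on $\mathbb R^{1+d}$ such that, in a fixed inertial frame:

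- $g=\eta$ outside a compact set;
- the components of $g-\eta$ and their partial derivatives of order at most $k$ are bounded by $\delta$;
- the light cones of $g$ lie between the cones of speeds $1/2$ and $2$.

By the last condition, the surfaces of constant time are Cauchy surfaces and any two events have a common future. For $d\ge2$ these space-times are therefore conical.

## 4 Patterns of joint futures and signalling

### 4.1 Conical patterns are generated by linear orders

**Definition 4.1 (Pattern).** The *pattern* of an embedding assigns to each non-empty $Y\subseteq S$ the set
$$\operatorname{cl}(Y)=\{x\in S:\mathcal F(Y)\subseteq\mathcal F(x)\}.$$
A set $K$ is *closed* if $K=\emptyset$ or $\operatorname{cl}(K)=K$. For a non-empty family $\Pi$ of linear orders on $S$, put
$$\operatorname{cl}_\Pi(Y)=\{x\in S:\text{for every }\sigma\in\Pi\text{ there is }y\in Y\text{ with }x\le_\sigma y\}.$$

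**Operational motivation.** Compatibility says that $X\subseteq\operatorname{cl}(YZ)$ for every Irred$_1$ relation, so it depends only on the pattern. The pattern also determines the causal order, since $x\in\operatorname{cl}(y)$ means $O(x)\preceq O(y)$. Each $\sigma\in\Pi$ can be pictured as the order in which the variables enter the past of an observer.

**Lemma 4.2.** *The pattern of a non-degenerate conical embedding equals $\operatorname{cl}_\Pi$ for some $\Pi$. One can choose $\Pi$ so that every closed set is an initial segment of one of its orders.*

**Proof.** Let $K$ be closed and let $x,y\notin K$ be distinct. We claim that $\mathcal F(Kx)\ne\mathcal F(Ky)$. For $K=\emptyset$ this is non-degeneracy. Otherwise $\mathcal F(K)\ne\mathcal F(Kx)$, so every subset of $Kx$ with joint future $\mathcal F(Kx)$ contains $x$. Thus $x\in\operatorname{span}(Kx)$ and $x\notin\operatorname{span}(Ky)$, and conicality gives the claim. This is the anti-exchange property, and the rest is a standard argument [8].

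Let $K\subsetneq K'$ be closed, and choose $x\in K'\setminus K$ with $\operatorname{cl}(Kx)$ inclusion-minimal. Any $y\in\operatorname{cl}(Kx)\setminus Kx$ would lie in $K'$ and satisfy $\operatorname{cl}(Ky)=\operatorname{cl}(Kx)$ by minimality, contradicting the claim. So $Kx$ is closed. Hence each closed set is an initial segment of a linear order all of whose initial segments are closed. Let $\Pi$ consist of all such orders.

In any order of $\Pi$, the initial segment ending at the last element of $Y$ is closed, so it contains $\operatorname{cl}(Y)$. Thus $\operatorname{cl}(Y)\subseteq\operatorname{cl}_\Pi(Y)$. An order with initial segment $\operatorname{cl}(Y)$ gives the reverse inclusion. $\square$

### 4.2 Causal models with prescribed jamming

A *rule* is a pair $(x,K)$ with $\emptyset\ne K\subseteq S\setminus x$, read as "$x$ jams $K$". A linear order *respects* the rule if $x$ precedes some element of $K$. The next construction is a mixture of parity models like the jamming example of [3].

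**Lemma 4.3.** *Let $\mathcal R$ be a set of rules respected by one linear order, and put*
$$\operatorname{In}(Y)=\{x:(x,K)\in\mathcal R\text{ for some }K\subseteq Y\}.$$
*There is a classical acyclic causal model $M_{\mathcal R}$, with binary observed variables $S$ and one unobserved node, such that:*

1. *$X\vDash Y\mid\mathrm{do}(Z)$ holds if and only if $X$ meets $\operatorname{In}(Y)$.*
2. *Such a relation is Irred$_1$ if and only if $X\subseteq\operatorname{In}(Y)$, and Irred$_3$ if and only if $Z\subseteq\operatorname{In}(Y)$.*
3. *An embedding is compatible with $M_{\mathcal R}$ if and only if $x\in\operatorname{cl}(K)$ for every $(x,K)\in\mathcal R$.*

**Proof.** If $\mathcal R$ is empty, take independent bits. Otherwise the unobserved node holds a uniformly random rule and independent uniform bits $\Lambda_s$, $s\in S$. If the rule is $(x,K)$ and $s^*$ is the last element of $K$ in the given order, set
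$$s=\Lambda_s\quad(s\ne s^*),\qquad s^*=x\oplus\bigoplus_{s\in K\setminus s^*}\Lambda_s.$$
All arrows between observed nodes go forward in the order, so the model is acyclic.

Fix the rule and intervene on a set $I$ disjoint from $Y$. If $K\subseteq Y$ and $x\in YI$, the distribution of $Y$ is $2^{-|Y|}\big(1+(-1)^{x+\sum_{s\in K}s}\big)$. In every other case it is uniform, because $s^*$ is either not in $Y$ or masked by an independent bit. Averaging over rules,
$$P_{\mathrm{do}(XZ)}(Y\mid X,Z)-P_{\mathrm{do}(Z)}(Y\mid Z)=\frac{2^{-|Y|}}{|\mathcal R|}\sum_{\substack{(x,K)\in\mathcal R\\x\in X,\ K\subseteq Y}}(-1)^{x+\sum_{s\in K}s}.$$
A non-empty sum is positive when all values are zero. This proves 1, and 2 follows from the definitions.

For 3, each rule gives an Irred$_1$ relation $x\vDash K$, so the condition is necessary. Conversely, the condition implies $\operatorname{In}(Y)\subseteq\operatorname{cl}(YZ)$, which gives compatibility by 2. $\square$

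## 5 Every conical pattern occurs in an almost flat space-time

**Theorem 5.1.** *Let $\Pi$ be a non-empty family of linear orders on a finite set $S$, and let $d\ge3$, $k\in\mathbb N$ and $\delta>0$. There are a $(k,\delta)$-perturbation of $d$+1-Minkowski space-time and non-empty open sets $\Omega_x\subset\mathbb R^{1+d}$, $x\in S$, such that every embedding with $O(x)\in\Omega_x$ for all $x$ is non-degenerate and has pattern $\operatorname{cl}_\Pi$.*

We outline the construction here and give the proof in Appendix A. The difficulty is to exclude unwanted observers, since two observers can always meet and pool what they have seen.

We first build a finite set of permitted vectors of arrival times, which we call colours. We then paint a $d$-dimensional lattice so that neighbouring sites have nearly equal colours and each signal can reach each site almost on schedule. This needs many regions to pass around one another without being disconnected, and is the step that fails for $d=2$. Next we turn the painting into a wave metric. Its light cones are bounded from outside by a Hamilton–Jacobi inequality and from inside by the lattice routes. An anisotropic rescaling makes the wave arbitrarily weak without changing its causal order.

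The ingredients are tropical convexity [15], dismantlable graphs [16] and the Eisenhart lift of a Lagrangian [17]. The role of three dimensions resembles their role in the approximation of length spaces by Riemannian metrics [18].

**Corollary 5.2 (Conicality cannot be strengthened).** *Fix $d\ge3$, $k$ and $\delta>0$. The patterns of non-degenerate embeddings in $(k,\delta)$-perturbations of $d$+1-Minkowski space-time are exactly the patterns of non-degenerate conical embeddings in arbitrary partial orders. For each such embedding there is a compatible classical causal model whose relations that are Irred$_1$ and Irred$_3$ are exactly those allowed by (1).*

**Proof.** The first statement combines Theorem 3.3, Lemma 4.2 and Theorem 5.1. For the second, apply Lemma 4.3 to all rules $(x,K)$ with $x\in\operatorname{cl}_\Pi(K)\setminus K$. Every order in $\Pi$ respects them, and $\operatorname{In}(Y)\setminus Y=\operatorname{cl}_\Pi(Y)\setminus Y$. $\square$

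Taking $\Pi$ to be the linear extensions of a partial order shows in particular that every finite partial order is the causal order of some events in such a perturbation. This fails in Minkowski space-time, even with the dimension left free [10, 12].

**Corollary 5.3 (Space-like embeddings).** *Fix $d\ge3$, $k$ and $\delta>0$. For a set of affects relations on $S$, the following are equivalent.*

1. *It has a compatible, space-like, conical embedding in some partial order.*
2. *Each $s\in S$ is the first element of a linear order in which, for every Irred$_1$ relation $X\vDash Y\mid\mathrm{do}(Z)$, each element of $X$ precedes some element of $YZ$.*
3. *It has a compatible space-like embedding in a $(k,\delta)$-perturbation of $d$+1-Minkowski space-time.*

**Proof.** An embedding is space-like exactly when all singletons are closed. So Lemma 4.2 gives 1 ⇒ 2. Theorem 5.1, applied to the orders in 2, gives 2 ⇒ 3. Theorem 3.3 gives 3 ⇒ 1. $\square$

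**Remark 5.4 (Physical scope).** The metric depends on the pattern and its support may be very large. As $\delta\to0$, the events approach a common light ray relative to the length of the configuration. The bounds on derivatives come from a dilation, so the scale-invariant statement is that the light cones are uniformly close to the flat ones.

We do not impose field equations, but an energy condition can be met by a conformal change, which preserves the pattern. For $d=3$, the Einstein tensor of $e^{2t}\eta$ has components $\operatorname{diag}(3,-1,-1,-1)$ and satisfies the dominant energy condition strictly. For $k\ge2$, the Einstein tensor of $e^{2t}g$ differs from it by $O(\delta)$ uniformly. So $e^{2t}g$ satisfies the dominant energy condition for small $\delta$.

## 6 Signalling relations that require curvature or a third dimension

### 6.1 Two causal models

We use two configurations of points and lines. One is the Fano plane, with seven points and seven lines of three points. The other is $K_5$, with five points and ten lines of two points. In both, any two points lie on exactly one line.

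**Definition 6.1 (Incidence models).** Take a variable $B$, a variable $A_p$ for each point $p$ and a variable $C_\ell$ for each line $\ell$. The rules are
$$(B,\ A_pA_qA_r)\quad\text{for non-collinear }p,q,r,\qquad\qquad (A_p,\ BC_\ell)\quad\text{for }p\in\ell.\tag{2}$$
The models given by Lemma 4.3 are $M_{\mathrm{Fano}}$, on 15 bits, and $M_{K_5}$, on 16 bits.

Lemma 4.3 applies because any order listing $B$, then all $A_p$, then all $C_\ell$ respects (2).

**Operational motivation.** The first rules let $B$ jam all non-collinear triples. NSS only ever demands inclusions of futures, so it cannot directly demand that $B$ be unable to jam a line. The second rules have this effect in a conical embedding once $C_\ell$ is space-like to $B$.

**Proposition 6.2.** *For all $d\ge3$, $k$ and $\delta>0$, each of the two models has a compatible space-like embedding in a $(k,\delta)$-perturbation of $d$+1-Minkowski space-time. These properties persist under small displacements of the locations.*

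**Proof.** Let $\Pi$ contain one of the orders just described. For each line $\ell$, add the orders that list $C_\ell$ and the $A_p$ with $p\in\ell$ in any sequence, then $B$, then the remaining $A_p$, then the remaining $C_{\ell'}$. All of them respect (2), and every variable comes first in one of them. Apply Theorem 5.1 and Lemma 4.3. $\square$

### 6.2 Flat space-times

**Theorem 6.3.** *The model $M_{\mathrm{Fano}}$ has no compatible space-like embedding in $d$+1-Minkowski space-time, for any $d\ge1$. It also has none with $\mathcal F(S)\ne\emptyset$ in any space-time conformal to a causally convex open subset of a Minkowski space-time.*

**Proof.** See Appendix B. $\square$

The second statement covers, for example, all spatially flat Friedmann–Lemaître–Robertson–Walker space-times.

### 6.3 Two spatial dimensions

The next lemma is a Lorentzian analogue of a known property of balls in planar graphs [19].

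**Lemma 6.4.** *Consider a globally hyperbolic 2+1-dimensional space-time with Cauchy surfaces homeomorphic to $\mathbb R^2$. It contains no events $o_1,\dots,o_5$ and $e_{pq}$, $1\le p<q\le5$, such that $o_r\preceq e_{pq}$ exactly when $r\in\{p,q\}$.*

**Proof.** Suppose it does. Join $o_p$ and $o_q$ to $e_{pq}$ by causal curves, and project these to a Cauchy surface along a time-like vector field. This gives a continuous map from the graph $K_5$ to the plane. By the van Kampen–Flores theorem [20], under any such map two edges $pq$ and $rs$ without a common vertex have intersecting images.

Hence a point $e$ on the curves for $pq$ and a point $e'$ on the curves for $rs$ lie on one time-like line, say with $e\preceq e'$. Then one of $o_p,o_q$ precedes $e\preceq e'\preceq e_{rs}$, a contradiction. $\square$

**Theorem 6.5.** *The model $M_{K_5}$ has no compatible space-like embedding with $\mathcal F(S)\ne\emptyset$ in any globally hyperbolic 2+1-dimensional space-time with Cauchy surfaces homeomorphic to $\mathbb R^2$.*

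**Proof.** Suppose it has one. Choose an event whose chronological past contains all locations, and restrict to this past. The restricted space-time is globally hyperbolic and any two of its events have a common future in it, so it is conical. Joint futures are intersected with a fixed set, so compatibility is preserved.

Let $\ell=\{p,q\}$. If $B\in\operatorname{cl}(A_pA_q)$, the second rules in (2) give $\mathcal F(BC_\ell)=\mathcal F(A_pA_qC_\ell)$. Since $B$ and $C_\ell$ are space-like separated, $B\in\operatorname{span}(BC_\ell)$. But $B\notin\operatorname{span}(A_pA_qC_\ell)$, which contradicts conicality.

So there is an event $e_{pq}\in\mathcal F(A_pA_q)\setminus\mathcal F(B)$. By the first rules in (2), it lies in the future of no third $A_r$. These ten events contradict Lemma 6.4 in the original space-time. $\square$

The difference between two and three spatial dimensions can also be counted.

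**Corollary 6.6.** *On $n\ge2$ labelled variables, the space-times of Lemma 6.4 together realize at most $2^{O(n^5)}$ patterns. For any $k$ and $\delta>0$, the $(k,\delta)$-perturbations of 3+1-Minkowski space-time realize at least $2^{\binom{n-1}{\lfloor n/2\rfloor}}-1$.*

**Proof.** A pattern is determined by the family of sets $\{x:O(x)\preceq e\}$, $e\in\mathcal T$. By Lemma 6.4 this family shatters no five variables, so it has $O(n^4)$ members by Sauer's lemma [21]. This gives the upper bound.

For the lower bound, fix $b\in S$ and a non-empty family $\mathcal H$ of $\lfloor n/2\rfloor$-element subsets of $S\setminus b$. For each $K\in\mathcal H$, put into $\Pi$ an order listing $K$, then $b$, then the rest. A subset $Y\subseteq S\setminus b$ of that size satisfies $b\notin\operatorname{cl}_\Pi(Y)$ exactly when $Y\in\mathcal H$. So distinct families give distinct patterns, and Theorem 5.1 realizes them. $\square$

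## 7 Conclusions

Conicality separates one spatial dimension from two. We have found a second threshold between two and three. With a planar Cauchy surface, the inclusions among joint futures obey constraints beyond conicality. From three spatial dimensions on, small perturbations of Minkowski space-time already realize every finite conical pattern.

Consequently, any statement about compatibility of non-degenerate embeddings that holds in all these perturbations also holds for all non-degenerate conical embeddings. In this sense the abstraction made in [1, 4] loses nothing. Stronger consequences of NSS are available in exactly flat space-time, as Theorem 6.3 shows, but arbitrarily weak curvature can remove them.

### 7.1 Open questions

**Space-time structure.** Does Theorem 5.1 hold for small, asymptotically flat solutions of the vacuum Einstein equations? Does $M_{\mathrm{Fano}}$ have a compatible space-like embedding in the exterior of a Schwarzschild black hole?

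**Compatibility.** Which patterns occur in the 2+1-dimensional space-times of Lemma 6.4? What is the smallest number of variables in a model that satisfies both Proposition 6.2 and Theorem 6.3?

## Appendix A: Proof of Theorem 5.1

Put $n=|S|$, $\gamma=d^2+d+7$ and $m=\gamma+2d$.

### A.1 Permitted arrival times

For $\sigma\in\Pi$, let $w^\sigma\in\mathbb Z^S$ have as its $i$-th entry $m$ times the position of $i$ in $\sigma$. Let $Q$ be the smallest set containing these vectors that is closed under coordinatewise maximum and under adding integer multiples of $\mathbf 1=(1,\dots,1)$. Every $u\in Q$ satisfies
$$u_i+m\le\max_{j\in Y}u_j\qquad\text{whenever }i\in\operatorname{cl}_\Pi(Y)\setminus Y,\tag{3}$$
because this holds for the generators and is preserved by both operations. For the same reason $u_i-u_j\le m(n-1)$ for all $i,j$. Thus $Q$ has finitely many classes modulo $\mathbb Z\mathbf 1$, which we call *colours*.

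Two colours $u,u'$ are *close* if the largest and smallest entries of $u'-u$ differ by at most $1$. The *$i$-delay* of a step from $u$ to $u'$ is
$$\max_j(u'_j-u_j)-(u'_i-u_i).$$
It does not depend on the representatives. It is $0$ for equal colours and at most $1$ for close ones.

**Lemma A.1.**

*(a) For each $i\in S$ there is a colour $s^i$ from which every colour can be reached by steps between close colours, each of $i$-delay zero.*

*(b) The colours can be listed as $q_1,\dots,q_N$ so that each $q_r$ with $r\ge2$ has a* parent*: an earlier colour that is close to $q_r$ and to every earlier colour close to $q_r$.*

**Proof.** (a) The representatives with $u_i=0$ form a finite set closed under maximum. Let $s^i$ be its largest element. For any $u$ in this set, the vectors $\max(u,s^i-l\mathbf 1)$, $l=0,1,\dots$, lead from $s^i$ to $u$. Each step has entries in $\{0,-1\}$ and $i$-th entry $0$.

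(b) Fix one index $i$ and list the representatives with $u_i=0$ by non-increasing sum of entries. Two of them are close exactly when their difference, up to sign, lies in $\{0,1\}^S$. Let $u=q_r$ with $r\ge2$. Every earlier colour $u'$ close to $u$ satisfies $u\le u'\le u+\mathbf 1$, and the sequence in (a) supplies at least one. The maximum $u^*$ of all of them satisfies $u\le u'\le u^*\le u+\mathbf 1$ for each $u'$. So $u^*$ is earlier than $u$, and close to $u$ and to each $u'$. $\square$

From now on, number $S=\{1,\dots,n\}$ so that the entries of $q_1$ are non-decreasing.

### A.2 Painting the lattice

A *site* is a point $(l,z)\in\mathbb Z\times\mathbb Z^{d-1}$, and $l$ is its *layer*. A *horizontal move* changes one coordinate of $z$ by $\pm1$. A *vertical move* increases $l$ by $1$. A *route* is a finite sequence of moves. A colouring of the sites is *tame* if horizontal and vertical neighbours have close colours.

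**Lemma A.2.** *There is a tame colouring, periodic in $l$ and equal to $q_1$ for all large $|z|$, such that:*

*(i) each colour fills a designated column $\mathbb Z\times\{z\}$, its* trunk*;*

*(ii) each site lies on a monochromatic route that starts and ends on the trunk of its colour;*

*(iii) any two distinct close colours occur on some pair of horizontal neighbours.*

**Proof.** We add the colours in order, starting with the constant colouring $q_1$. Suppose the statement holds for $q_1,\dots,q_{r-1}$, and let $q^*$ be the parent of $q_r$.

Each earlier colour $q\ne q^*$ that is close to $q_r$ is also close to $q^*$. By (iii), choose horizontal neighbours $\zeta_q$ and $\zeta_q+e_q$ with colours $q^*$ and $q$. Let $\mathcal N$ consist of the trunk of $q^*$, one route as in (ii) through each $\zeta_q$, and all their periodic translates. Then $\mathcal N$ is bounded in $z$, and each of its sites lies on a trunk-to-trunk route within $\mathcal N$.

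Refine the lattice by giving the block $3\zeta+\{-1,0,1\}^d$ the old colour of $\zeta$. This triples the period. Then recolour the following sites with $q_r$:

- the centres $3\zeta$ for $\zeta\in\mathcal N$;
- the sites $3\zeta+e$, where $e$ is a unit lattice vector and $\zeta,\zeta+e\in\mathcal N$;
- the sites $3\zeta_q+e_q$ and their periodic translates.

Every neighbour of a recoloured site has colour $q_r$, $q^*$ or one of the chosen $q$. So the new colouring is tame. The sites of colour $q_r$ form a subdivided copy of $\mathcal N$ with some horizontal stubs attached, so they satisfy (i) and (ii).

For the older colours, define the *lower* and *upper rim* of a block as its sites with non-zero horizontal offset and vertical offset $-1$ and $+1$, respectively. Define its *post* as the three sites with horizontal offset $(1,\dots,1)$. Since $d-1\ge2$, each rim is connected by horizontal moves, and no site of a rim or post has been recoloured. Using posts for vertical moves, any old monochromatic route can therefore be followed from lower rim to lower rim, and also from upper rim to upper rim. Take the posts of the old trunk blocks as the new trunks.

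To obtain (ii), it remains to place each unchanged site on a route of unchanged sites from the lower to the upper rim of its block.

- For a rim site, use the post.
- Any other site with non-zero horizontal offset lies directly between the rims.
- An unchanged site with zero horizontal offset has an unchanged horizontal neighbour of one of these two kinds. For the centre this holds because its whole block is then unchanged.

Finally, old horizontal contacts persist between rims. The colour $q_r$ meets each chosen $q$ at its stub, and it meets $q^*$ where its trunk passes through a rim. This proves (iii). $\square$

We next remove the colours again, so that the wave will have finite duration. Call the colouring of Lemma A.2 $c_N$, and obtain $c_{r-1}$ from $c_r$ by replacing $q_r$ with its parent. Each $c_r$ is tame, by the definition of a parent. It satisfies (i) and (ii) for $q_1,\dots,q_r$ with the same trunks. Indeed, by (ii), (iii) and periodicity, the trunks of two merged colours are joined by routes in both directions, arbitrarily early and arbitrarily late.

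Choose an integer $R$ so that all trunks have $|z|_\infty<R$ and $c_N=q_1$ for $|z|_\infty\ge R$. By periodicity, and since a route may wait on a trunk, there is an integer $H\ge2$ with these two properties.

- **(α)** In each $c_r$, every site $(l,z)$ with $|z|_\infty\le R$ is reached by a monochromatic route from its trunk in layer $l-H$.
- **(β)** In $c_N$, for all $i$ and $l$, each trunk in layer $l+H$ is reached from the trunk of $s^i$ in layer $l$ by a route of total $i$-delay zero.

For (β), follow the steps of Lemma A.1(a), passing from trunk to trunk by (ii) and (iii).

Put $l_i=3iH$ for $1\le i\le n+1$, and $T=l_{n+1}+NH$. Define the colouring $c$ by starting with $c_N$ and switching to $c_{N-j}$ in layer $l_{n+1}+jH$, for $j=1,\dots,N-1$. It is tame across each switch, again by the definition of a parent. It equals $q_1$ if $l\ge T$ or $|z|_\infty\ge R$. Let $\zeta_i=(l_i,z_i)$ lie on the trunk of $s^i$.

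**Lemma A.3.** *Every site $(l,z)$ with $l\ge l_i+2H$ and $|z|_\infty\le R$ is reached from $\zeta_i$ by a route whose total $i$-delay in $c$ is at most $1$.*

**Proof.** Let $c_r$ be the colouring in force in layer $l-H$, and let $q=c_r(l,z)$. By (β), reach the trunk of $q$ in layer $l_i+H$ without delay. Follow this trunk to layer $l-H$. Its colour does not change, since $q\in\{q_1,\dots,q_r\}$. Then use the route of (α) for $c_r$. It crosses at most one switch, so its colour in $c$ changes at most once. $\square$

### A.3 From the lattice to a Lagrangian

Let $U(\zeta)\in\mathbb R^S$ be a representative of $c(\zeta)$, shifted by a real multiple of $\mathbf 1$ to have sum zero. It satisfies (3). Its differences across lattice edges have entries in $[-1,1]$.

Choose a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,\frac18]$, $\chi=1$ on $[\frac78,\infty)$ and $\chi'\le2$. On each unit cube, interpolate $U$ multilinearly after applying $\chi$ to each local coordinate. This gives a smooth bounded map $\Phi(\tau,y)$ from $\mathbb R\times\mathbb R^{d-1}$ to $\mathbb R^S$ with $\sum_j\Phi_j=0$. Each first partial derivative of $\Phi$ is $\chi'$ times a convex combination of edge differences. Its entries thus lie in an interval of length $2$ containing $0$.

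Write $\nabla$ for the gradient in $y$. By the choice of $\chi$:

- $\partial_\tau\Phi=0$ when $\tau$ is within $\frac18$ of an integer;
- $\nabla\Phi_j=0$ when $y\in\mathbb Z^{d-1}$;
- along an edge of $\mathbb Z^{d-1}$, each $\nabla\Phi_j$ is parallel to the edge.

Define each component of a vector field $a^0$ as the midpoint of the largest and smallest corresponding component of the $\nabla\Phi_j$. Put $\nu=\max_j|\nabla\Phi_j-a^0|$. Then $|a^0|\le\sqrt d$ and $\nu\le\sqrt d$. On a horizontal edge with unit direction $e$,
$$a^0\cdot e+\nu=\max_j\nabla\Phi_j\cdot e.\tag{4}$$

Fix one route for each of the finitely many cases of Lemma A.3 with $l\le T$, and let $M\ge1$ bound their numbers of moves. Choose $\varepsilon>0$ with $M\varepsilon\le\frac18$ and $\varepsilon^2\sqrt d\le1$. Put $\mu=\varepsilon^2$ and
$$V^0=\max_j\Big(\partial_\tau\Phi_j+\frac{|\nabla\Phi_j-a^0|^2}{2\mu}\Big),\qquad L^0=\frac\mu2|\dot y|^2+a^0\cdot\dot y+V^0,$$
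where the dot denotes $d/d\tau$.

**Lemma A.4.** *Let $l_{i+1}-1\le\tau\le T$ and $|y|_\infty\le R$. There is a piecewise $C^1$ path from $\zeta_i$ to $(\tau,y)$, of speed at most $(\sqrt d+1)/\mu$, with*
$$\int L^0\,d\tau\le\Phi_i(\tau,y)-\Phi_i(\zeta_i)+\gamma-2.$$

**Proof.** Put $l=\lfloor\tau\rfloor-1\ge l_i+2H$, and let $z$ be a lattice point nearest to $y$. Follow the fixed route to $(l,z)$ as follows.

Starting at time $l'$, perform the horizontal moves of layer $l'$ at speed $(\nu+\varepsilon)/\mu$. Each takes time at most $\varepsilon$, so all end by time $l'+\frac18$. During them $V^0=\nu^2/(2\mu)$, and by (4) the action per unit length is
$$\frac{\nu+\varepsilon}2+a^0\cdot e+\frac{\nu^2}{2(\nu+\varepsilon)}\le\max_j\nabla\Phi_j\cdot e+\varepsilon.$$
For a vertical move, remain at rest until the next integer time. Then $L^0=\max_j\partial_\tau\Phi_j\ge0$.

During a move from $\zeta$ to $\zeta'$, the vector $\Phi$ runs monotonically along the segment from $U(\zeta)$ to $U(\zeta')$. The move thus has action at most $\max_j(U_j(\zeta')-U_j(\zeta))+\varepsilon$. This is the change in $U_i$, plus the $i$-delay, plus $\varepsilon$. The whole route therefore has action at most $U_i(l,z)-\Phi_i(\zeta_i)+2$.

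Let $\rho=|y-z|\le\sqrt d/2$. Wait at $z$ until time $\tau-\mu\rho$, which lies between $l+\frac12$ and $l+2$. This costs at most $2$. Then move straight to $y$ at speed $1/\mu$. Since $V^0\le2+d/(2\mu)$, this costs at most
$$\rho\Big(\frac12+\sqrt d+2\mu+\frac d2\Big)\le d^2.$$
Finally, $U_i(l,z)\le\Phi_i(\tau,z)+2\le\Phi_i(\tau,y)+d+1$. The errors add up to $d^2+d+5=\gamma-2$. $\square$

The functions $a^0,V^0$ are bounded and uniformly continuous, and vanish unless $\tau\le T$ and $|y|_\infty\le R$. Approximate $a^0$ uniformly by a smooth $a$. Then approximate the maximum defining $V^0$, with $a$ in place of $a^0$, from above by a smooth $V$. We can arrange that $a,V$ vanish unless $\tau\le T+1$ and $|y|_\infty\le R+1$, that
$$\partial_\tau\Phi_j+\frac{|\nabla\Phi_j-a|^2}{2\mu}\le V\qquad\text{for all }j,\tag{5}$$
and that $L=\frac\mu2|\dot y|^2+a\cdot\dot y+V$ satisfies
$$L\le L^0+1/T\qquad\text{for }|\dot y|\le(\sqrt d+1)/\mu.\tag{6}$$
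Averaging (5) over $j$ and using $\sum_j\Phi_j=0$ gives $V\ge|a|^2/(2\mu)$.

### A.4 The metric and its light cones

Choose $W>\gamma+\max_j\sup|\Phi_j|$. Let $\kappa(\tau,v)$ be smooth and compactly supported, with values in $[0,1]$, and equal to $1$ on $[0,T+1]\times[-W,W]$. On $\mathbb R^{1+d}$, with coordinates $(\tau,y,v)$, define the Lorentzian metric
$$g_0=-2\,d\tau\,dv+\mu|dy|^2+2\kappa\,a\cdot dy\,d\tau+2\kappa V\,d\tau^2,$$
time-oriented by the null field $\partial_v$. A future-directed causal vector is either a positive multiple of $\partial_v$, or has $d\tau>0$ and
$$\dot v\ge\frac\mu2|\dot y|^2+\kappa\,a\cdot\dot y+\kappa V.\tag{7}$$
The right-hand side is at least $\kappa V-\kappa^2|a|^2/(2\mu)\ge0$. So $\tau$ and $v$ never decrease along future-directed causal curves.

Where $\tau\ge0$ and $|v|\le W$, the right-hand side of (7) equals $L$. Completing the square and using (5) gives $L\ge\partial_\tau\Phi_j+\nabla\Phi_j\cdot\dot y$. Hence $v-\Phi_j(\tau,y)$ never decreases along such curves in that region.

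Define
$$o_i^-=(l_i-1,\ z_i,\ \Phi_i(\zeta_i)),\qquad o_i^+=(l_i,\ z_i,\ \Phi_i(\zeta_i)+1).$$
On this part of the trunk, $\Phi$ is constant and $V\le1/T<1$ by (6). So the segment from $o_i^-$ to $o_i^+$ is time-like. Let $\Omega_i=I^+(o_i^-)\cap I^-(o_i^+)$, the open diamond between them.

**Lemma A.5.** *Let $e=(\tau,y,v)$.*

*(a) If $o_i^-\preceq e$, then $\tau\ge l_i-1$ and $v\ge\Phi_i(\tau,y)$.*

*(b) If $l_{i+1}-1\le\tau\le T$, $|y|_\infty\le R$ and $v\ge\Phi_i(\tau,y)+\gamma$, then $o_i^+\preceq e$.*

**Proof.** (a) Along a causal curve from $o_i^-$, the quantity $v-\Phi_i$ starts at zero and does not decrease while $v\le W$. Afterwards $v>W>\Phi_i$. The coordinate $\tau$ never decreases.

(b) Lift the path of Lemma A.4 by solving $\dot v=L$, starting at $o_i^+$. By (6) it ends with $v\le\Phi_i(\tau,y)+\gamma<W$. Since $L\ge0$, it stays where $\kappa=1$, so it is causal. Continue along $\partial_v$ to $e$. $\square$

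### A.5 The pattern

Let $O(i)\in\Omega_i$ for all $i$. Let $Y\subseteq S$ be non-empty and $i\notin Y$.

*Suppose $i\in\operatorname{cl}_\Pi(Y)$.* Let $e=(\tau,y,v)\in\mathcal F(Y)$. By (3), some $j\in Y$ has $(q_1)_j\ge(q_1)_i+m$. Our numbering gives $j>i$, so every event in the future of $o_j^-$ has $\tau$-coordinate at least $l_{i+1}-1$. Let $\mathcal B=\{\tau\le T,\ |y|_\infty\le R\}$.

If $e\in\mathcal B$, let $\zeta$ be a site nearest to $(\tau,y)$. Each entry of $\Phi(\tau,y)$ is within $d$ of the corresponding entry of $U(\zeta)$. By Lemma A.5(a) and (3),
$$v\ge\max_{j'\in Y}\Phi_{j'}(\tau,y)\ge\Phi_i(\tau,y)+m-2d=\Phi_i(\tau,y)+\gamma.$$
Lemma A.5(b) gives $O(i)\preceq o_i^+\preceq e$.

If $e\notin\mathcal B$, a causal curve from $o_j^-$ to $e$ meets the boundary of $\mathcal B$ at an event $e'$. There $\Phi$ represents $q_1$, so Lemma A.5(a) gives $v\ge\Phi_j\ge\Phi_i+m$ at $e'$. Lemma A.5(b) then gives $O(i)\preceq e'\preceq e$.

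Thus $i\in\operatorname{cl}(Y)$.

*Suppose $i\notin\operatorname{cl}_\Pi(Y)$.* Some $\sigma\in\Pi$ places $i$ after all of $Y$. Let $\zeta$ be the site in layer $l_{n+1}$ on the trunk of the colour of $w^\sigma$. Consider the event over $\zeta$ with $v=\max_{j\in Y}\Phi_j(\zeta)+\gamma$. It lies in $\mathcal F(Y)$ by Lemma A.5(b). Since $m>\gamma$, it has $v<\Phi_i(\zeta)$, so it is not in $\mathcal F(i)$ by Lemma A.5(a). Thus $i\notin\operatorname{cl}(Y)$.

The pattern is therefore $\operatorname{cl}_\Pi$. The embedding is non-degenerate, because $j<_\sigma i$ implies $i\notin\operatorname{cl}_\Pi(j)$.

### A.6 Making the perturbation small

For $\lambda>0$, put $y'=\lambda\sqrt\mu\,y$ and $v'=\lambda^2v$. Then
$$\lambda^2g_0=-2\,d\tau\,dv'+|dy'|^2+\frac{2\lambda}{\sqrt\mu}\,\kappa\,a\cdot dy'\,d\tau+2\lambda^2\kappa V\,d\tau^2.$$
The first two terms are the Minkowski metric, with $\tau=(t-x_d)/\sqrt2$ and $v'=(t+x_d)/\sqrt2$. The other two have compact support and tend to zero uniformly as $\lambda\to0$. Choose $\lambda$ so that their components are bounded by $\delta$ and the light-cone condition of Definition 3.4 holds.

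Finally, replace each metric component $g_{\alpha\beta}(x)$ by $g_{\alpha\beta}(x/D)$ for a large constant $D$. This divides derivatives of order $j$ by $D^j$, which gives the remaining bounds. Both operations are diffeomorphisms combined with constant rescalings of the metric, so they preserve the causal order. The images of the sets $\Omega_i$ have the required property. $\square$

## Appendix B: Proof of Theorem 6.3

### B.1 Observers at infinity

We use the signature $(-,+,\dots,+)$. For $\omega\in\mathbb R^d$, put $h_\omega(t,x)=t-\omega\cdot x$. For any embedding in Minkowski space-time and any unit vector $\omega$,
$$s\in\operatorname{cl}(K)\quad\Longrightarrow\quad h_\omega(O(s))\le\max_{s'\in K}h_\omega(O(s')).\tag{8}$$
Indeed, if the inequality fails, choose a number $b$ strictly between its two sides. The events $(b+\rho,\rho\omega)$ have $h_\omega=b$, so they are not in the future of $O(s)$. For large $\rho$ they lie in $\mathcal F(K)$, because
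$$(b+\rho-t)^2-|\rho\omega-x|^2=2\rho\,\big(b-h_\omega(t,x)\big)+\text{const}.$$

Suppose that $M_{\mathrm{Fano}}$ has a compatible space-like embedding. Place $B$ at the origin, write $a_p=O(A_p)$, and put
$$\Gamma(\omega)=\{p:h_\omega(a_p)<0\}.$$
By Lemma 4.3, (8) and the first rules in (2), for unit $\omega$ the set $\Gamma(\omega)$ contains no non-collinear triple. So it is contained in a line.

Fix a line $\ell$. Since $O(C_\ell)$ is space-like, $h_\omega(O(C_\ell))<0$ on a non-empty open set of unit vectors. Since the $a_p$ are space-like, we can choose $\omega_\ell$ in this set with all $h_{\omega_\ell}(a_p)\ne0$. By (8) and the second rules in (2), $\ell\subseteq\Gamma(\omega_\ell)$. Therefore
$$h_{\omega_\ell}(a_p)<0\quad(p\in\ell),\qquad h_{\omega_\ell}(a_p)>0\quad(p\notin\ell).\tag{9}$$

### B.2 The cases $d\le2$

The seven vectors $\omega_\ell$ are distinct by (9), which excludes $d=1$.

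For $d=2$, take the four points off one line. No three are collinear, so their pairs determine six lines and six vectors $\omega_\ell$ on the circle. For each of the four points $p$, the arc $\{\omega:p\in\Gamma(\omega)\}$ contains exactly three of these six vectors, necessarily consecutive ones. Any two of the arcs share exactly one. But the middle vector of one arc lies in a second arc, which must also contain a neighbour of it. These two arcs share two vectors, a contradiction.

### B.3 The case $d\ge3$

Only the signs of $h_\omega(a_p)$ matter from here on, so rescale each $a_p$ to have $\langle a_p,a_p\rangle=1$.

For $p\ne q$, there are lines containing both points, neither, only $p$, and only $q$. By (9), the functionals $h_{\omega_\ell}$ take both signs on $a_p+a_q$, and also on $a_p-a_q$. These vectors are therefore space-like. Hence $\langle a_p,a_q\rangle=\cos\theta_{pq}$ for some $\theta_{pq}\in(0,\pi)$. Call a triple of points *heavy* if its three angles sum to at least $2\pi$.

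**Lemma B.1.** *A triple is heavy if and only if some convex combination $w$ of its three vectors has $\langle w,w\rangle\le0$.*

**Proof.** Three angles in $(0,\pi)$ with sum $2\pi$ are the mutual angles of three unit vectors in the Euclidean plane, and some convex combination of these vectors is zero.

If the triple is heavy, decrease its angles until they sum to $2\pi$. The cosines do not decrease, so the coefficients of that vanishing combination give $\langle w,w\rangle\le0$.

If the triple is not heavy, strictly increase all three angles within $(0,\pi)$ until they sum to $2\pi$. The cosines strictly decrease. So for a convex combination with at least two non-zero coefficients, $\langle w,w\rangle$ strictly exceeds a squared Euclidean length. With one non-zero coefficient it equals $1$. $\square$

*Step 1: $\Gamma(\omega)$ is contained in a line whenever $|\omega|\le1$.* Suppose it contains a non-collinear triple. Since $d\ge3$, there is a vector $\xi\ne0$ orthogonal to the spatial parts of two of the three $a_p$. Choose its sign so that its product with the third spatial part is non-negative. Moving $\omega$ in the direction $\xi$ increases none of the three values $h_\omega(a_p)$. On reaching the unit sphere we contradict Section B.1.

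*Step 2: every non-collinear triple is heavy.* By Step 1, for each $\omega$ in the closed unit ball, one of the triple's three vectors has $h_\omega\ge0$. By the minimax theorem, a single convex combination $w$ has $h_\omega(w)\ge0$ on the whole ball. Then $\langle w,w\rangle\le0$, and Lemma B.1 applies.

*Step 3: every point $q$ is missed by a heavy line.* The three lines through $q$ split the other six points into three pairs. There are eight triples with one point from each pair. Four are the lines missing $q$, and four are non-collinear. Any two points from different pairs lie in exactly one triple of each kind. The four lines therefore have the same total angle sum as the four non-collinear triples, which is at least $8\pi$ by Step 2. So one of these lines is heavy.

*Step 4: the contradiction.* Let $\ell$ be a heavy line, and let $w$ be the combination given by Lemma B.1. By (9), $h_{\omega_\ell}(w)<0$, so $w$ is a non-zero past-directed causal vector. Hence $h_\omega(w)<0$ for all $|\omega|<1$. Thus on the open ball $\Gamma(\omega)$ meets every heavy line, and by Step 3 it has at least two elements.

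By Step 1, $\Gamma(\omega)$ then lies in a unique line. This line is a locally constant function of $\omega$, because $\Gamma$ is defined by strict inequalities. It is therefore constant on the open ball. But by (9) it equals $\ell$ near $\omega_\ell$, for each of the seven lines. This contradiction proves the statement for Minkowski space-time.

### B.4 Conformally flat space-times

Conformal changes preserve the causal order, so consider a compatible space-like embedding in a causally convex open subset $\mathcal T$ of Minkowski space-time, with $\mathcal F(S)\ne\emptyset$. Choose the origin in $\mathcal T$ so that all locations lie in its chronological past $I^-(0)$. By causal convexity, every point of $I^-(0)$ in the Minkowski future of a location belongs to $\mathcal T$. So the embedding is also compatible and space-like in $I^-(0)$.

The inversion $x\mapsto x/\langle x,x\rangle$ is a conformal diffeomorphism from $I^-(0)$ onto $I^+(0)$ that preserves time orientation, and hence causal order. The Minkowski futures of points of $I^+(0)$ lie in $I^+(0)$. The inverted embedding is therefore compatible and space-like in all of Minkowski space-time, which we have excluded. $\square$
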